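# The Price of Fairness in Combinatorial Multi-Objective Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a combinatorial multi-objective bandit is expected to keep its Pareto regret polynomial in the number $N$ of arms and to play all Pareto optimal actions equally often. We determine, for every action set, how far these goals are compatible. Suppose that there are $K$ actions, that the rarest arm lies in a fraction $1/\rho$ of them, and that the expected play counts on the Pareto front may deviate from uniform by a total of $U$ plays. With two or more objectives, the minimax Pareto regret over $T$ rounds is

$$\min\Big\{\,T/\sqrt U,\ \ \sqrt{\rho T}+T^{2/3},\ \ \sqrt{KT}\,\Big\},$$

up to a polynomial in $N$ and a logarithmic factor. Thus a fair learner with $\sqrt T$ regret pays essentially the same factor $\sqrt K$ as a learner that ignores the combinatorial structure. We also show that no action set of superpolynomial size admits a fair learner with the usual gap-dependent logarithmic regret. In contrast, with one objective, every matroid can be learned fairly with regret $\tilde O(N^{3/2}\sqrt T)$. Under fairness, two objectives are therefore exponentially harder than one.

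## 1. Introduction

In a multi-armed bandit (MAB), a learner repeatedly selects an arm and sees its random reward. In a combinatorial MAB, it selects a feasible set of arms, called an action, sees the rewards of these arms, and earns their sum (Gai et al., 2012). The number $K$ of actions can be exponential in the number $N$ of arms. The model is useful because the regret need not depend on $K$. If actions have at most $L$ arms, regret $\tilde O(\sqrt{NLT})$ is achievable (Kveton et al., 2015).

In a multi-objective MAB the rewards are vectors, and the Pareto regret measures how far the selected arms are from the Pareto front (Drugan and Nowé, 2013). Small Pareto regret alone is a weak guarantee, since a learner can obtain it by optimizing the first objective and ignoring the others. For this reason the learner is also asked to be *fair*, that is, to divide its plays evenly over the front.

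Öner et al. (2018) joined the two models in the combinatorial multi-objective MAB (COMO-MAB). Their algorithm, COMO-UCB, draws uniformly from an estimated front and has gap-dependent regret $O(NL^3\log T)$. Its fairness on the true front was examined by simulation. This leaves open whether a learner can be fair and still avoid a dependence on $K$.

We answer this question for every action set. Theorem 1 gives the whole trade-off between regret and unfairness in terms of $K$ and the frequency $1/\rho$ of the rarest arm. For a learner with bounded unfairness there are four phases, up to polynomial factors in $N$ and a logarithm:

| Horizon | $T\le\rho$ | $\rho\le T\le\rho^3$ | $\rho^3\le T\le K^3$ | $T\ge K^3$ |
|---|---|---|---|---|
| Minimax regret | $T$ | $\sqrt{\rho T}$ | $T^{2/3}$ | $\sqrt{KT}$ |

The $T^{2/3}$ phase occurs even in fully symmetric problems, such as choosing $L$ items out of $N$. The main step in the proof is a construction that works inside an arbitrary family of sets (Lemma 2). It finds two linear objectives for which a substantial share of a large front has the same mean as one special action. That action contains an arm that at most one other action on the front contains. A fair learner can then learn about this arm quickly only by playing dominated actions.

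Two further results complete the picture. Theorem 3 shows that a logarithmic regret bound of the kind proved for COMO-UCB itself forces unfairness polynomial in $T$, for horizons up to $K$. Theorem 4 shows that fairness on matroids costs only a polynomial factor when there is one objective. The same holds for any number of objectives if fairness is required only among actions that maximize some weighted sum.

## 2. Related Work

Drugan and Nowé (2013) measured unfairness by the variance of the play counts of Pareto optimal arms. Öner et al. (2018) and Lu et al. (2019) sample uniformly from an estimated front and assess fairness empirically. Xu and Klabjan (2023) and Guan and Xu (2026) show that Pareto regret alone is no harder to control than scalar regret. On the basis of experiments, the latter suggest that fairness may be a difficulty specific to multiple objectives. Theorems 1 and 4 prove such a separation.

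The closest fairness guarantee is that of Xu (2026), for unstructured arms. It bounds the expected KL divergence from the uniform distribution on the front to the play frequencies by $O(\log T/T)$. The bound requires a front that is stable under perturbations, and a horizon above a threshold that exceeds the number of arms. Applied to actions, it therefore requires $T>K$. Elahi et al. (2026) study Bayesian regret together with learning of the Pareto set. We know of no earlier characterization of regret under a fairness constraint on the front of a combinatorial action set.

For scalar rewards, Joseph et al. (2016a,b) study meritocratic fairness, under which a worse action may never be more likely than a better one. They use uniform play among actions that cannot yet be distinguished. They also prove that fairness can be very costly for certain context classes and for convex bodies. Their constraint concerns all pairs of actions in every round. Our lower bounds assume only that the expected final counts of optimal actions are balanced, and they hold for every binary action set.

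Several tools below are standard. We discard actions by comparing confidence bounds, as in Auer et al. (2016), and explore the most uncertain candidate, as in Zuluaga et al. (2013). Our implementation follows the rounding approach of Papadimitriou and Yannakakis (2000). The exponent $2/3$ is familiar from problems in which information must be paid for (Cesa-Bianchi et al., 2006). What is new here is that fairness creates such a problem inside every large action set.

## 3. Problem Description

The arms are indexed by $[N]$. The action set $\mathcal A\subseteq\{0,1\}^N$ has $K\ge2$ elements, which we identify with sets of arms. Each action has at most $L\le N$ arms, and each arm belongs to some action. Let

$$\rho:=\frac{K}{\min_i|\{a\in\mathcal A:i\in a\}|},\qquad\text{so that } 1<\rho\le K.$$

An *instance* $\nu$ is a joint distribution of reward vectors $X_1,\dots,X_N\in[-1,1]^D$, drawn independently across rounds. We write $\mu_i=\mathbb E X_i$ and $\mu_a=\sum_{i\in a}\mu_i$. Signed rewards allow costs as well as gains. When all actions have the same size, the map $X\mapsto(X+\mathbf 1)/2$ gives an equivalent problem with rewards in $[0,1]^D$.

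The learner knows $\mathcal A$ and the horizon $T$. In round $t$ it selects $a(t)\in\mathcal A$ and observes $X_i(t)$ for all $i\in a(t)$. For $B\subseteq\mathcal A$, let $T_B$ be the number of rounds with $a(t)\in B$. The first definition follows Öner et al. (2018).

**Definition 1 (Front, gap and regret).** An action $b$ *super-dominates* $a$ if $\mu_b^{(j)}>\mu_a^{(j)}$ for every objective $j$. The *super Pareto front* $\mathcal O^*$, or simply the front, consists of the actions that are not super-dominated. The gap of $a$ and the Pareto regret are

$$\Delta_a:=\max_{b\in\mathcal A}\min_{j\in[D]}\big(\mu_b^{(j)}-\mu_a^{(j)}\big),\qquad \mathrm{Reg}_\nu:=\mathbb E_\nu\sum_{t=1}^T\Delta_{a(t)}.$$

We have $0\le\Delta_a\le2L$, and $\Delta_a=0$ exactly when $a\in\mathcal O^*$. Any $b$ attaining the maximum lies in $\mathcal O^*$, since an action that super-dominated it would give a larger value.

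**Definition 2 (Unfairness).** The unfairness of a learner on $\nu$ is

$$\mathrm{Unf}_\nu:=\max_{B\subseteq\mathcal O^*}\Big|\,\mathbb E_\nu T_B-\frac{|B|}{|\mathcal O^*|}\,\mathbb E_\nu T_{\mathcal O^*}\Big|.$$

A learner is *$U$-fair* if $\mathrm{Unf}_\nu\le U$ for every instance. The minimax regret is

$$\mathcal R_D(T,U):=\inf_{U\text{-fair learners}}\ \sup_\nu\ \mathrm{Reg}_\nu .$$

*Remark.* The unfairness is the number of plays that must be moved to flatten the histogram of expected counts on the front. Öner et al. compare algorithms by the flatness of this histogram. The requirement is mild: it does not restrict plays outside the front, and it allows early imbalance to be repaired later. Every learner is $T$-fair.

## 4. The Uniform Pool Algorithm

Let $m_i(t)$ be the number of observations of arm $i$ before round $t$. Let $\hat\mu_i(t)$ be their mean, taken to be zero if there are none, and let $\hat\mu_a(t)=\sum_{i\in a}\hat\mu_i(t)$. Define

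$$\Lambda:=\log(2NDT^2),\qquad C_i(t):=\sqrt{\frac{2\Lambda}{\max\{1,m_i(t)\}}},\qquad W_t(a):=\sum_{i\in a}C_i(t).$$

> **Algorithm 1: COMO-POOL**, with integer parameters $u,\ell\ge0$.
>
> For $t=1,\dots,T$:
>
> 1. Let $S_t$ be the set of actions $a$ for which no $b\in\mathcal A$ satisfies $\hat\mu_b^{(j)}(t)-W_t(b)>\hat\mu_a^{(j)}(t)+W_t(a)$ for all $j$.
> 2. Let $E_t$ be the set of all actions that contain an arm with $m_i(t)<\ell$.
> 3. If $t\le u$, play an action of $S_t$ with the largest $W_t$. Otherwise play a uniformly random action of $S_t\cup E_t$.
> 4. Update the counts and means of the observed arms.

The set $S_t$ is nonempty, since it contains every maximizer of $\hat\mu_a^{(1)}(t)$. COMO-UCB compares upper confidence bounds with one another, so it may omit an optimal action even when all confidence intervals are valid. Here an action is omitted only when the intervals certify that it is super-dominated. The two parameters give two ways to learn faster. The first $u$ rounds spend the unfairness budget. The set $E_t$ spends regret, by admitting dominated actions with the same probability as optimal ones.

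**Implementation.** Suppose that the actions correspond bijectively to the source–sink paths of an acyclic graph, where each edge carries at most one arm and no path repeats an arm. For fixed $D$, a round can then be carried out in expected time polynomial in $N$, $T$ and the size of the graph.

To see this, round $\hat\mu_i$ to multiples of $1/T$ and replace $C_i$ by $(\lceil TC_i\rceil+1)/T\le3C_i$. The intervals remain valid and the radii remain nonincreasing, so the regret bounds below grow by a factor of at most 3. Give each action the integer signature

$$\sum_{i\in a}\big(T\hat\mu_i,\ TC_i,\ \mathbb 1\{m_i<\ell\}\big)\in\mathbb Z^{D+2}.$$

There are polynomially many signatures, and dynamic programming counts the paths that have each one. This table determines which signatures belong to $S_t$ and $E_t$, along with their widths. To sample, draw an admissible signature with probability proportional to its count, and trace back a uniform path with that signature.

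## 5. Regret Analysis

The following theorem is our main result. Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1.** *For every action set, every $D\ge2$ and all $1\le U\le T$,*

$$cN^{-4}\,\Psi\ \le\ \mathcal R_D(T,U)\ \le\ C\Lambda L\sqrt N\,\Psi,\qquad\text{where}\quad \Psi:=\min\Big\{\frac T{\sqrt U},\ \sqrt{\rho T}+T^{2/3},\ \sqrt{KT}\Big\}.$$

We prove the upper bound in Section 5.1 and the lower bound in Section 5.2.

### 5.1 The upper bound

Put $\Gamma:=\Lambda\sqrt{6NL}$, and note that $\Gamma\ge L$. COMO-POOL is fair in a stronger sense than Definition 2 requires.

**Theorem 2.** *Let $D\ge1$. With probability at least $1-1/T$, in every round $t>u$, COMO-POOL gives all actions of $\mathcal O^*$ the same probability and gives no action a larger one. It is $(u+1)$-fair, and on every instance:*

*(a) if $1\le u\le T$ and $\ell=0$, then $\mathrm{Reg}_\nu\le8\Gamma T/\sqrt u$;*

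*(b) if $u=\ell=0$, then $\mathrm{Reg}_\nu\le6\Gamma\sqrt{KT}$;*

*(c) if $u=0$ and $\ell=\lceil(T/N)^{2/3}\rceil$, then $\mathrm{Reg}_\nu\le6\Gamma\sqrt{\rho T}+8\sqrt\Lambda\,LN^{1/3}T^{2/3}$.*

*Proof.* Let $\mathcal G_t$ be the event that $\|\hat\mu_i(\tau)-\mu_i\|_\infty\le C_i(\tau)$ for all $i$ and all $\tau\le t$. This event is determined before round $t$. The condition holds for an unobserved arm because $\sqrt{2\Lambda}\ge1$. Hoeffding's inequality and a union bound over arms, objectives and sample sizes give

$$\Pr(\mathcal G_T^c)\le2NDTe^{-\Lambda}=1/T.$$

Write $\mathbb E_t$ for expectation given the history before round $t$.

*Fairness.* On $\mathcal G_t$ we have $\mathcal O^*\subseteq S_t$, which proves the first assertion. For $B\subseteq\mathcal O^*$, the function $f=\mathbb 1_B-\frac{|B|}{|\mathcal O^*|}\mathbb 1_{\mathcal O^*}$ satisfies $|f|\le1$. For $t>u$ we have $\mathbb E_tf(a(t))=0$ on $\mathcal G_t$. Hence $|\mathbb E\sum_tf(a(t))|\le u+1$.

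*A common regret bound.* Each observation of an arm increases its count. On every sample path, therefore,

$$\sum_{t}\sum_{i\in a(t)}C_i(t)^2\le2\Lambda N(2+\log T)\le6N\Lambda^2,\qquad \sum_tW_t(a(t))^2\le\Gamma^2. \tag{1}$$

The second bound follows from the first by Cauchy–Schwarz.

Let $W_t^*:=\max_{b\in\mathcal O^*}W_t(b)$, which is nonincreasing in $t$. Suppose that $\mathcal G_t$ holds and $a\in S_t$. Let $b\in\mathcal O^*$ attain the maximum that defines $\Delta_a$. For some $j$ we have $\hat\mu_b^{(j)}(t)-W_t(b)\le\hat\mu_a^{(j)}(t)+W_t(a)$, and so

$$\Delta_a\le\mu_b^{(j)}-\mu_a^{(j)}\le2W_t(a)+2W_t^*.$$

A round with $a(t)\notin S_t$ increases a count that is below $\ell$, so there are at most $\min\{T,N\ell\}$ such rounds. Failure of $\mathcal G_T$ contributes at most $2L\le2\Gamma$ to the expected regret. By (1), $\sum_tW_t(a(t))\le\Gamma\sqrt T$. Together these give

$$\mathrm{Reg}_\nu\le4\Gamma\sqrt T+2L\min\{T,N\ell\}+2Z,\qquad Z:=\mathbb E\sum_t\mathbb 1_{\mathcal G_t}W_t^*. \tag{2}$$

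*(a)* On $\mathcal G_t$, every $\tau\le\min\{t,u\}$ satisfies $W_t^*\le W_\tau^*\le W_\tau(a(\tau))$. By (1), $W_t^*\le\Gamma/\sqrt{\min\{t,u\}}$. Summing gives $Z\le2\Gamma T/\sqrt u$.

*(b)* On $\mathcal G_t$, each action of $\mathcal O^*$ has probability at least $1/K$, so $(W_t^*)^2\le K\,\mathbb E_tW_t(a(t))^2$. Cauchy–Schwarz and (1) give $Z\le\Gamma\sqrt{KT}$.

*(c)* If $m_i(t)<\ell$, the pool includes every action that contains $i$. The pool has at most $K$ members, so arm $i$ is observed with probability at least $1/\rho$. Separating the arms with at least $\ell$ observations from the others gives

$$W_t^*\le L\sqrt{2\Lambda/\ell}+\Big(L\sum_{i:\,m_i(t)<\ell}C_i(t)^2\Big)^{1/2}\le L\sqrt{2\Lambda/\ell}+\Big(L\rho\ \mathbb E_t\sum_{i\in a(t)}C_i(t)^2\Big)^{1/2}.$$

Hence $Z\le\sqrt{2\Lambda}\,LN^{1/3}T^{2/3}+\Gamma\sqrt{\rho T}$. Also, $\min\{T,N\ell\}\le2N^{1/3}T^{2/3}$.

Substitution in (2) proves the three bounds. ∎

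The learners in (b) and (c) are 1-fair. If $U\ge2$, we may use (a) with $u=\lfloor U\rfloor-1\ge U/3$. If $U<2$, the trivial bound $2LT$ is already $O(LT/\sqrt U)$. Choosing the best option proves the upper bound in Theorem 1.

### 5.2 The lower bound

We begin with a standard change of measure. Let $J$ be a set of arms. Consider an instance $\nu$ in which

$$X_i=\mu_i+\tfrac12\xi\mathbf 1\quad\text{for } i\in J, \tag{3}$$

where $\mu_i\in[-\frac12,\frac12]^D$ and $\xi$ is a uniform random sign, independent of the arms outside $J$. Let $\nu_\epsilon$ be the instance in which the sign instead has mean $2\epsilon$. This adds $\epsilon\mathbf 1$ to the mean of each arm in $J$.

**Lemma 1.** *Let $n\ge1$, $\theta\in(0,1]$ and $F\subseteq\mathcal A$. Suppose that under $\nu$ the expected number of rounds in which $a(t)$ meets $J$ is at most $n$, and that $\mathbb E_\nu T_F\ge\theta T$. If $|\epsilon|\le\frac15\sqrt{\theta/n}$, then $\mathbb E_{\nu_\epsilon}T_F\ge\theta T/2$.*

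*Proof.* One observation of $\xi$ contributes KL divergence $-\frac12\log(1-4\epsilon^2)\le3\epsilon^2$. By the chain rule, the divergence between the laws of the two histories is at most $3n\epsilon^2<\theta/8$.

Put $\alpha=\mathbb E_\nu T_F/T$ and $\beta=\mathbb E_{\nu_\epsilon}T_F/T$. Data processing for $[0,1]$-valued variables (Garivier et al., 2019) bounds the Bernoulli divergence $\mathrm{kl}(\alpha,\beta)$ by the same quantity. If $\beta<\alpha/2$, then

$$\mathrm{kl}(\alpha,\beta)=\int_\beta^\alpha\frac{\alpha-z}{z(1-z)}\,dz\ge\frac{(\alpha-\beta)^2}{2\alpha}>\frac\theta8,$$

which is a contradiction. ∎

The next lemma is the central construction. It assumes nothing about the action set beyond its size.

**Lemma 2.** *Let $K>2N$ and $\eta:=1/(18N)$. There are means $\mu_1,\dots,\mu_N\in(-\frac12,\frac12)^2$, an arm $s$, an action $b\ni s$, and a set $F$ of actions that omit $s$, such that:*

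*(i) every coordinate of every $\mu_i$ is an integer multiple of $\eta$;*

*(ii) at most two actions of $\mathcal O^*$ contain $s$;*

*(iii) $F\subseteq\mathcal O^*$, and $\mu_a=\mu_b$ for all $a\in F$;*

*(iv) $|\mathcal O^*|\ge K/(4N^2)$ and $|F|\ge|\mathcal O^*|/(4N^2)$.*

*Proof.* We split the actions according to two arms and place the resulting classes on three parallel lines.

*Step 1: the two arms.* At most one action contains every arm. Hence some arm $s$ is omitted by $K_0\ge(K-1)/N$ actions. Call this set of actions $\mathcal A_0$. We have $K_0\ge2$ and $K_0\ge K/(2N)$.

Take the coordinatewise majority vector of $\mathcal A_0$, breaking ties arbitrarily. At most one member of $\mathcal A_0$ equals it. So at some coordinate $p$, at least $(K_0-1)/N\ge K_0/(2N)$ members disagree with it, and at least as many agree. Thus each value of $a_p$ occurs at least $K_0/(2N)$ times in $\mathcal A_0$. In particular, $p\ne s$.

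*Step 2: isolating two actions.* If both values of $a_p$ occur among the actions that contain $s$, choose $b,b'\ni s$ with $b_p\ne b'_p$ at the smallest possible Hamming distance. Otherwise let $b=b'$ be any action that contains $s$. Define

$$d(a):=\big|\{i:\ b_i=b'_i\ne a_i\}\big|.$$

This is an affine function of $a$, with coefficients in $\{-1,0,1\}$.

On $\mathcal A$, the function $d$ vanishes only at $b$ and $b'$. This is clear if $b=b'$. Otherwise, a third action with $d(a)=0$ would contain $s$ and lie in the subcube spanned by $b$ and $b'$. It would be strictly closer to each of them than they are to each other, and it would differ from one of them at $p$. This contradicts the choice of the pair.

Let $q(a):=\mathbb 1\{a_p\ne b_p\}$, which is also affine. For $\alpha,\beta\in\{0,1\}$, put

$$\mathcal A_{\alpha\beta}:=\{a\in\mathcal A:\ a_s=\alpha,\ q(a)=\beta\}.$$

Let $\delta_\beta\in[N]$ be the minimum of $d$ on $\mathcal A_{0\beta}$, attained at an action $e_\beta$. If $b=b'$, then $\mathcal A_{11}$ is empty. If $b\ne b'$, exchanging their names preserves $d$ and replaces $q$ by $1-q$. We may therefore assume that

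$$\mathcal A_{11}=\varnothing\quad\text{or}\quad\delta_1\le\delta_0. \tag{4}$$

Let $k\in[N]$ be a most frequent value of $d$ on $\mathcal A_{01}$, and set $F:=\{a\in\mathcal A_{01}:d(a)=k\}$. Then $|F|\ge K_0/(2N^2)$.

*Step 3: the objectives.* Define the affine functions

$$\begin{aligned}
h(a)&:=a_s+q(a),\\
x(a)&:=2\delta_0-2d(a)+(1-2\delta_0)\,a_s+(1+2k-2\delta_0)\,q(a),\\
y(a)&:=-x(a)-6N\,h(a).
\end{aligned}$$

The coefficient of each $a_i$ is an integer. Its absolute value is at most $2N+1$ in $x$ and at most $8N+1<9N$ in $y$. Let $\mu_i$ be $\eta$ times this pair of coefficients. Then (i) holds. Moreover, $\mu_a$ equals $\eta\,(x(a),y(a))$ plus a vector that is the same for all actions and does not affect gaps.

On the four classes we have:

| Class | $h$ | $x(a)$ | Relevant values |
|---|---|---|---|
| $\mathcal A_{00}$ | 0 | $2\delta_0-2d(a)$ | maximum $0$, at $e_0$ |
| $\mathcal A_{10}$ | 1 | $1-2d(a)$ | $1$ at $b$, at most $-1$ elsewhere |
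| $\mathcal A_{01}$ | 1 | $1+2k-2d(a)$ | $1$ on $F$, and $1+2k-2\delta_1$ at $e_1$ |
| $\mathcal A_{11}$ | 2 | $2+2k-2\delta_0-2d(a)$ | at most $2k-2\delta_0$, except at $b'$ |

*Step 4: the front.* In every class, $-4N<x(a)\le2N$. Hence an action with smaller $h$ always has strictly larger $y$. Actions with equal $h$ have equal $x+y$, so neither super-dominates the other. Consequently,

$$a'\text{ super-dominates }a\iff h(a')<h(a)\ \text{ and }\ x(a')>x(a). \tag{5}$$

It follows that $\mathcal A_{00}\subseteq\mathcal O^*$. The actions of $F\cup\{b\}$ all have $h=1$ and $x=1$. They therefore have the same mean and belong to $\mathcal O^*$, which is (iii).

Every action of $\mathcal A_{10}\setminus\{b\}$ is super-dominated by $e_0$. By (4), every action of $\mathcal A_{11}\setminus\{b'\}$ is super-dominated by $e_1$. This proves (ii). Finally,

$$\frac K{4N^2}\le\frac{K_0}{2N}\le|\mathcal A_{00}|\le|\mathcal O^*|\le K_0+2\le2K_0\le4N^2|F|,$$

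which is (iv). ∎

Let $\nu^\circ$ be the instance with these means, in which arm $s$ follows (3) with $J=\{s\}$ and all other arms are deterministic. If $D>2$, the extra objectives are copies of the first. By (i), every positive gap in $\nu^\circ$ is at least $\eta$.

**Lemma 3.** *Let $K>2N$ and $D\ge2$. For any learner, put*

$$n:=1+18N\,\mathrm{Reg}_{\nu^\circ}+\mathrm{Unf}_{\nu^\circ}+\frac{8N^2T}K,\qquad\epsilon:=\frac1{36N\sqrt n}.$$

*If $n\le T/(8N^2)$, then $\mathrm{Reg}_{\nu^\circ_\epsilon}\ge\epsilon T/(16N^2)$.*

*Proof.* Under $\nu^\circ$, the expected number of plays outside $\mathcal O^*$ is at most $\mathrm{Reg}_{\nu^\circ}/\eta=18N\,\mathrm{Reg}_{\nu^\circ}$. By (ii), (iv) and Definition 2, the actions of $\mathcal O^*$ that contain $s$ receive at most $8N^2T/K+\mathrm{Unf}_{\nu^\circ}$ plays in expectation. So the expected number of observations of $s$ is at most $n$.

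Applying Definition 2 to $F$ gives

$$\mathbb E_{\nu^\circ}T_F\ge\frac{T-18N\,\mathrm{Reg}_{\nu^\circ}}{4N^2}-\mathrm{Unf}_{\nu^\circ}\ge\frac T{4N^2}-n\ge\frac T{8N^2}.$$

Lemma 1 applies with $\theta=1/(8N^2)$ and gives $\mathbb E_{\nu_\epsilon^\circ}T_F\ge T/(16N^2)$. Under $\nu^\circ_\epsilon$, action $b$ exceeds every action of $F$ by $\epsilon$ in all objectives, by (iii). Each play in $F$ thus costs at least $\epsilon$. ∎

*Proof of the lower bound in Theorem 1.* Fix a $U$-fair learner, and let $R$ be its worst-case regret.

First let all means be zero. Let $J$ consist of a rarest arm, which follows (3), and let the other arms be deterministic. Then $\mathcal O^*=\mathcal A$, so fairness bounds the expected number of observations of this arm by $n_0:=U+T/\rho$.

The actions that contain this arm and those that omit it form two nonempty sets. One of them receives at least $T/2$ plays in expectation. Take $|\epsilon|=1/(5\sqrt{2n_0})$, with the sign that gives the actions of this set gap $|\epsilon|$. Lemma 1 with $\theta=1/2$ yields

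$$R\ge\frac T{20\sqrt{2n_0}}\ge\frac1{40}\min\Big\{\frac T{\sqrt U},\sqrt{\rho T}\Big\}\ge\frac{\sqrt T}{40}. \tag{6}$$

Next we show that

$$R\ge cN^{-4}\min\Big\{\frac T{\sqrt U},\ T^{2/3},\ \sqrt{KT}\Big\}. \tag{7}$$

If $K\le2N$, this follows from $R\ge\sqrt T/40$. Otherwise take $n$ as in Lemma 3. Then

$$R\ge\frac T{576N^3\sqrt n}.$$

This is Lemma 3 when $n\le T/(8N^2)$, and it follows from $R\ge\sqrt T/40$ when $n$ is larger. Since $n\le2U+18NR+8N^2T/K$, one of three cases occurs.

- If $n\le6U$, then $R\ge cN^{-3}\,T/\sqrt U$.
- If $n\le54NR$, then $R^{3/2}\ge cN^{-7/2}\,T$, and hence $R\ge cN^{-7/3}\,T^{2/3}$.
- If $n\le24N^2T/K$, then $R\ge cN^{-4}\sqrt{KT}$.

This proves (7). The larger of the two minima in (6) and (7) is at least $\Psi/2$, which completes the proof. ∎

*Remark (ties).* Öner et al. observe that the super Pareto front rarely differs from the ordinary one. Our lower bound relies on neither this difference nor exact ties. Fairness was used on only two instances. In each, add $\gamma2^{-i}(1,-1)$ to $\mu_i$, with extra objectives again copying the first. For small $\gamma>0$, all actions have distinct means, and the ordinary Pareto front is the original $\mathcal O^*$. For $\nu^\circ$ this follows from (5): since $x$ and $h$ have the same parity, a tie in $x$ between different lines can affect only an action with $h=2$ and $x\le0$, which $b$ already super-dominates. Gaps move by at most $\gamma$, so for sufficiently small $\gamma$ only the constants change.

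*Remark (multiplicative fairness).* Suppose we require only that the expected counts of any two actions on the front are within a factor $\kappa$ of each other. The same argument applies with $\theta=1/(8\kappa N^2)$, and with $T/\rho$ and $T/K$ multiplied by $\kappa$. It gives the lower bound for $U=1$ with an additional factor $\kappa^{-2}$.

### 5.3 Logarithmic regret forces unfairness

One might hope to avoid Theorem 1 by letting both guarantees depend on the gaps. The next result rules this out. Let $\Delta_{\min}$ be the minimum of 1 and all positive gaps.

**Theorem 3.** *Let $D\ge2$, $K>2N$, $T\le K$ and $B,r\ge1$. If a learner satisfies $\mathrm{Reg}_\nu\le B/\Delta_{\min}^{\,r}$ on every instance, then on $\nu^\circ$, which has $\Delta_{\min}\ge1/(18N)$,*

$$\mathrm{Unf}_{\nu^\circ}\ \ge\ \frac1{(36N)^2}\Big(\frac T{16N^2B}\Big)^{2/(r+1)}-\,2B\,(18N)^{r+1}.$$

*Proof.* Take $n$ and $\epsilon$ from Lemma 3. We claim that $n$ is at least the first term on the right. This is immediate if $n>T/(8N^2)$.

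Otherwise, note that $\epsilon\le\eta/2$ and that all gaps of $\nu_\epsilon^\circ$ lie in $\eta\mathbb Z+\{-\epsilon,0,\epsilon\}$. That instance therefore has $\Delta_{\min}\ge\epsilon$. Lemma 3 gives $\epsilon T/(16N^2)\le B\epsilon^{-r}$. The claim follows because $n=(36N\epsilon)^{-2}$.

On the other hand, $\mathrm{Reg}_{\nu^\circ}\le B(18N)^r$ and $T\le K$ give

$$n\le\mathrm{Unf}_{\nu^\circ}+B(18N)^{r+1}+1+8N^2\le\mathrm{Unf}_{\nu^\circ}+2B(18N)^{r+1}.\qquad∎$$

Consider any sequence of action sets of superpolynomial size, and take $T$ to be a sufficiently large power of $N$. Theorem 3 shows that no learner has both regret and unfairness bounded by a polynomial in $N$, $1/\Delta_{\min}$ and $\log T$.

When all actions have equal size, the bound of Öner et al. for COMO-UCB has the assumed form, with $r=2$ and $B=O(NL^4\Lambda)$. With two objectives, its unfairness on $\nu^\circ$ is therefore at least $T^{2/3}/\mathrm{poly}(N)$ for $\mathrm{poly}(N)\le T\le K$. A learner with the sharper dependence $r=1$ and polynomial $B$ has unfairness at least $T/\mathrm{poly}(N)$ in such a range.

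### 5.4 One objective and supported actions

We now show that the second objective is essential to Theorem 1. With $\lambda$ ranging over probability vectors on $[D]$, define

$$\Delta_a^{\mathrm{lin}}:=\min_\lambda\max_{b\in\mathcal A}\ \lambda\cdot(\mu_b-\mu_a)\ \ge\ \Delta_a .$$

An action is *supported* if $\Delta_a^{\mathrm{lin}}=0$. This is close to the effective Pareto optimality of Park et al. (2025). When $D=1$, the supported actions are exactly those of $\mathcal O^*$.

Call $w\in\mathbb R^N$ *admissible for $\lambda$* in round $t$ if $|w_i-\lambda\cdot\hat\mu_i(t)|\le C_i(t)$ for all $i$. Let $S_t^{\mathrm{lin}}$ be the set of actions that maximize $w(a)=\sum_{i\in a}w_i$ for some $\lambda$ and some $w$ admissible for it.

**Theorem 4.** *Let $\mathcal A$ be the set of bases of a matroid, and let $D\ge1$. Draw $a(t)$ uniformly from $S_t^{\mathrm{lin}}$. With probability at least $1-1/T$, all supported actions have equal probability in every round. Moreover,*

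$$\mathrm{Reg}_\nu\le\mathbb E\sum_t\Delta^{\mathrm{lin}}_{a(t)}\le6\Gamma\sqrt{NT}.$$

*In particular, $\mathcal R_1(T,1)=O(\Lambda N\sqrt{LT})$.*

*Proof.* We use two exchange properties of bases $a,b$ (Brualdi, 1969).

- There is a bijection $\sigma:b\setminus a\to a\setminus b$ such that every $a-\sigma(j)+j$ is a basis.
- For every $j\in b\setminus a$ there is $i\in a\setminus b$ such that both $a-i+j$ and $b-j+i$ are bases.

On $\mathcal G_t$, the weights $\lambda\cdot\mu_i$ are admissible for each $\lambda$. Hence $S_t^{\mathrm{lin}}$ contains every supported action. This proves the first assertion. For $D=1$ it gives 1-fairness, as in Theorem 2.

Fix a history in $\mathcal G_t$ and an action $a\in S_t^{\mathrm{lin}}$ with witness $\lambda$. Put $w_i^\pm=\lambda\cdot\hat\mu_i(t)\pm C_i(t)$ and $w_i^*=\lambda\cdot\mu_i$. Raising weights inside $a$ and lowering those outside preserves its optimality. So $a$ maximizes the vector $w$ that equals $w^+$ on $a$ and $w^-$ elsewhere.

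Let $b$ maximize $w^*$, take the bijection $\sigma$, and set

$$P(a):=\{j\in b\setminus a:\ w_j^+>w_{\sigma(j)}^+\}.$$

For $i=\sigma(j)$, optimality of $a$ gives $w_j^-\le w_i^+$. Hence

$$w_j^*-w_i^*\le w_j^+-w_i^-\le2C_i(t)+2C_j(t).$$

If $j\notin P(a)$, the middle expression is at most $2C_i(t)$. Summing over $j$ gives

$$\Delta_a^{\mathrm{lin}}\le2W_t(a)+2\sum_{j\in P(a)}C_j(t). \tag{8}$$

We claim that each $j\in P(a)$ can be exchanged into $a$ without leaving $S_t^{\mathrm{lin}}$. Among the $i\in a$ for which $a-i+j$ is a basis, let $i'$ have the least weight $w_i$. Then $w_{i'}\le w_{\sigma(j)}^+<w_j^+$. Obtain the admissible vector $w'$ from $w$ by raising coordinate $j$ to $w_j^+$, and let $a'=a-i'+j$.

A basis $e$ that omits $j$ has $w'(e)=w(e)\le w(a)\le w'(a')$. For a basis $e$ that contains $j$, the second exchange property gives an $i$ with

$$w'(e)=w(e-j+i)+w_j^+-w_i\le w(a)+w_j^+-w_{i'}=w'(a').$$

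So $a'$ maximizes $w'$, which proves the claim.

For fixed $j$, the map $a\mapsto a'$ is at most $N$-to-one. Under the uniform draw from $S_t^{\mathrm{lin}}$, therefore,

$$\Pr\big(j\in P(a(t))\big)\le N\Pr\big(j\in a(t)\big).$$

Since $|P(a)|\le L$, it follows that on $\mathcal G_t$,

$$\mathbb E_t\Big(\sum_{j\in P(a(t))}C_j(t)\Big)^2\le LN\ \mathbb E_t\sum_{j\in a(t)}C_j(t)^2.$$

Now sum (8) over rounds, using Cauchy–Schwarz and (1), which holds for any learner. Including the failure event, the total is at most $2L+2\Gamma\sqrt T+2\Gamma\sqrt{NT}\le6\Gamma\sqrt{NT}$. ∎

On matroids, the exponential cost in Theorem 1 thus comes from the Pareto optimal actions that no weighted sum selects.

## 6. Applications

We specialize the results to the three settings considered by Öner et al. (2018), with objectives that are additive over arms.

### 6.1 Multi-User Communication

Each of $M$ users receives a distinct channel out of $Q\ge M$, together with one of $H$ rates. Here $N=MQH$ and $K=H^MQ!/(Q-M)!$. By symmetry, $\rho=QH\le N$.

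**Corollary 1.** *For $D\ge2$ and $K\ge2$, the minimax regret of $U$-fair channel and rate allocation is $\min\{T/\sqrt U,\ T^{2/3},\ \sqrt{KT}\}$, up to a factor $\Lambda\cdot\mathrm{poly}(MQH)$.*

Processing the channels in order, while recording the set of assigned users, gives an acyclic graph with $O(2^MN)$ edges for the implementation of Section 4.

### 6.2 Recommender System

A bundle consists of $L$ out of $N$ items, where $1\le L<N$. Bundles are the bases of a matroid, and $\rho=N/L$. They are represented by a graph with $O(NL)$ edges, so COMO-POOL runs in polynomial time for fixed $D$.

**Corollary 2.** *With one objective, 1-fair recommendation is possible with regret $O(\Lambda N\sqrt{LT})$. With two objectives, its minimax regret is*

$$\min\Big\{T^{2/3},\ \sqrt{\tbinom NL\,T}\Big\},$$

*up to a factor $\Lambda\cdot\mathrm{poly}(N)$.*

### 6.3 Network Routing

In a network, an edge may lie on very few routes. Connect a source to a destination by $g\ge2$ disjoint private paths of length $L$, and also by a separate chain of $L$ pairs of parallel edges. Then $N=(g+2)L$ and $K=\rho=2^L+g$. On this network, Theorem 2(a) is sharp in $N$ and $L$ as well as in $T$ and $U$.

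**Corollary 3.** *For this network, any $D\ge1$, and $g\le U\le T\le2^L$,*

$$c\,T\sqrt{NL/U}\ \le\ \mathcal R_D(T,U)\ \le\ C\Lambda\,T\sqrt{NL/U}.$$

*Proof.* The upper bound is Theorem 2(a). For the lower bound we correlate the edges of each private path, as in Kveton et al. (2015). Let all means be zero, let each private path follow (3) with its own independent sign, and let the chain be deterministic.

By fairness, the least played private path receives at most $U/g+T/K\le2U/g$ plays in expectation. It also receives at most $T/2$. Apply Lemma 1 with $J$ equal to this path, $F$ the set of all other routes, $n=2U/g$, $\theta=1/2$ and $\epsilon=\frac1{10}\sqrt{g/U}$. Under $\nu_\epsilon$, every route in $F$ has gap $L\epsilon$, so the regret is at least $L\epsilon T/4$. Finally, $g\ge N/(2L)$. ∎

## 7. Conclusion

We determined the minimax trade-off between Pareto regret and fairness on every binary action set, up to a polynomial in the number of arms and a logarithm. Under fairness, combinatorial structure can still give a $T^{2/3}$ rate with polynomial constants. Once there are two objectives and superpolynomially many actions, it cannot give a $\sqrt T$ rate with such constants.

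The lower bounds are worst-case statements and use instances with large fronts. We have not determined the best power of $N$ in Theorem 1. We also do not know whether fair channel allocation can be implemented in time polynomial in the number of users.
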